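\documentclass[reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\CAB}{\mathrm{CAB}(d,k)}
\newcommand{\UNIF}{\mathrm{UNIF}}

\begin{document}
\title[Continuum armed bandits of few variables by uniform sampling]{Continuum armed bandits of few variables: a short proof by uniform sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Continuum armed bandits, functions of few variables, random search.}

\begin{abstract}
We study stochastic and adversarial bandits on $[0,1]^d$ whose rewards depend on $k$ unknown coordinates and are locally H\"older with exponent $\alpha$. Using grids built from a perfect hash family, Tyagi and G\"artner proved that a regret of $O(n^{\frac{\alpha+k}{2\alpha+k}}(k^{k/2+3}\log d\log n)^{\frac{\alpha}{2\alpha+k}})$ is achievable with high probability. We give a simpler proof, in which the arms are independent uniform points and the whole combinatorial construction is replaced by the volume of a cube. The argument also gives a bound on the expected regret that does not depend on $d$. The theorem for the original grids follows from the same lemma.
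\end{abstract}
\maketitle

\section{Introduction}

In a continuum armed bandit problem, a player picks a point of $[0,1]^d$ in each of $n$ rounds and sees the reward of that point only. The \emph{regret} is the expected amount by which the player falls behind the best fixed point. Under smoothness alone, the best possible regret deteriorates quickly with the dimension: for Lipschitz rewards it has order $n^{\frac{d+1}{d+2}}$ \cite{BSY}. Tyagi and G\"artner \cite{TG} showed that if the rewards depend on just $k$ coordinates, then $k$ takes the place of $d$ in the exponent, even when these coordinates are unknown. The purpose of this paper is to simplify the proof of their theorem.

\subsection*{Related Work}
Kleinberg's CAB1 algorithm \cite{Kle} works in phases of doubling length. In each phase it runs a finite armed bandit routine on a grid, and its regret splits into a discretization error and the regret of the routine. The algorithm $\CAB$ of \cite{TG} (see also \cite{TSG}) follows this scheme. Its grid, taken from DeVore, Petrova and Wojtaszczyk \cite{DPW}, is built from a perfect hash family, so that it projects onto a full grid on every set of $k$ coordinates.

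We keep Kleinberg's scheme and combine it with two known ideas. Bergstra and Bengio \cite{BB} observed that random search, unlike grid search, is not slowed down by irrelevant coordinates. Running a finite armed routine on a random sample of arms is standard for bandits with very many arms; see Wang, Audibert and Munos \cite{WAM}, Chaudhuri and Kalyanakrishnan \cite{CK}, and Zhu and Nowak \cite{ZN}. We are not aware of an earlier derivation of the theorem of \cite{TG} from these ideas.

\subsection*{Our Contributions}
Our proof rests on one fact. A uniform point of $[0,1]^d$ agrees with the optimum to within $s\le1$ on all $k$ active coordinates with probability at least $s^k$, whichever coordinates these are. Independent uniform points can therefore replace the hash family, the union bound over $k$-tuples, the grid and its projection property. The resulting algorithm is anytime and works in both models under the assumptions of \cite{TG}. It attains their bound with a slightly smaller power of $k$.

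The proof also shows that the factor $\log d$ serves only to make the failure probability as small as $d^{-k}$. In expectation it disappears. For expected regret, this gives a negative answer to the question in \cite{TG} of whether their dependence on $d$ is optimal.

The theorem in \cite{TG} is stated for $\CAB$, so we prove it for that algorithm as well. This takes one further paragraph, which uses our main lemma and the same standard estimate for random partitions as \cite{TG}.

\subsection*{Organization of the paper}
Section \ref{sec:setup} gives the model and the results. The proof is in Section \ref{sec:unif}, and Section \ref{sec:cab} applies it to $\CAB$. Section \ref{sec:conc} describes two refinements. Appendix \ref{sec:app} supplies a finite armed bound for unbounded rewards, an ingredient that \cite{TG} quotes from the literature.

\section{Problem Setup and Notation}\label{sec:setup}

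Write $[d]=\{1,\dots,d\}$ and let $\|\cdot\|$ be the Euclidean norm. To avoid degenerate values, $\log x$ means $\max(1,\ln x)$; then $x/\log x$ is increasing. In round $t$ the player chooses $\mathbf x_t\in[0,1]^d$ and receives $r_t(\mathbf x_t)$.

\begin{assumption}
There is a fixed tuple $I=(i_1,\dots,i_k)$ of distinct elements of $[d]$ such that $r_t(\mathbf x)=g_t(\mathbf x_I)$ for all $t$, where $\mathbf x_I=(x_{i_1},\dots,x_{i_k})$.
\end{assumption}

\begin{definition}
For $\alpha\in(0,1]$, $L\ge0$ and $\delta>0$, the class $\calC(\alpha,L,\delta,k)$ consists of all $f:[0,1]^k\to\mathbb R$ with $|f(\mathbf u)-f(\mathbf v)|\le L\|\mathbf u-\mathbf v\|^\alpha$ whenever $\|\mathbf u-\mathbf v\|\le\delta$.
\end{definition}

Put $\Lambda=2L\lceil1/\delta\rceil$. Every $f$ in this class satisfies
\begin{equation}\label{eq:holder}
|f(\mathbf u)-f(\mathbf v)|\le\Lambda a\rho^\alpha\qquad\text{if }\|\mathbf u-\mathbf v\|\le a\rho\text{ and }0<\rho\le1\le a.
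\end{equation}
Indeed, the segment from $\mathbf u$ to $\mathbf v$ splits into $\lceil a\rceil\lceil1/\delta\rceil$ pieces of length at most $\min(\rho,\delta)$.

The player knows $d$, $k$ and $\alpha$, but neither $I$ nor $n$. The rewards come from one of two models.
\begin{itemize}
\item \emph{Stochastic model.} The $g_t$ are i.i.d.\ with mean $\bar g\in\calC(\alpha,L,\delta,k)$, and for some $\zeta,s_0>0$,
\begin{equation}\label{eq:mgf}
\E\, e^{s(g_t(\mathbf u)-\bar g(\mathbf u))}\le e^{\zeta^2s^2/2}\qquad\text{for all }|s|\le s_0\text{ and }\mathbf u\in[0,1]^k.
\end{equation}
The point $\mathbf x^*$ maximizes $\bar g(\mathbf x_I)$.
\item \emph{Adversarial model.} The $g_t\in\calC(\alpha,L,\delta,k)$ take values in $[0,1]$ and are fixed before play starts. The point $\mathbf x^*$ maximizes $\sum_{t\le n}r_t(\mathbf x)$.
\end{itemize}
The regret is
\[
R(n)=\sum_{t=1}^n\E[r_t(\mathbf x^*)-r_t(\mathbf x_t)].
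\]
The algorithms below draw random strategy sets, independently of the rewards. As in \cite{TG}, the expectation defining $R(n)$ is conditional on these sets, and statements about probability refer to their draw. Thus $\E R(n)$ is the regret averaged over all randomness. Constants $c$ and $C$ depend only on $\alpha,L,\delta,\zeta,s_0$, and not on $k$, $d$ or $n$.

\medskip
\noindent\textbf{The finite armed routine.} Let \textbf{MAB} be any routine that, given $N$ arms and a horizon $T$, and stopped after any fixed number $T'\le T$ of rounds, has expected regret at most
\begin{equation}\label{eq:mab}
c\sqrt{NT(k+\log T)}
\end{equation}
against each of its arms. This is no more than is required in \cite{TG}.

In the adversarial model we can use Exp3, whose regret is at most $2.63\sqrt{TN\ln N}$ for rewards in $[0,1]$ \cite[Corollary 3.2]{ACFS}; for $N>T$ the trivial bound $T$ suffices. In the stochastic model, \cite{TG} quotes the bound $O(\sqrt{NT\log T})$ for UCB-1 from \cite{Kle}. Since UCB-1 was designed for bounded rewards and \eqref{eq:mgf} permits exponential tails, we prove \eqref{eq:mab} directly for a simple index rule in Appendix \ref{sec:app}.

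\medskip
\noindent\textbf{The algorithms.} For $T=1,2,4,\dots$, \emph{phase $T$} consists of rounds $T,\dots,2T-1$. In it the player runs a fresh copy of \textbf{MAB}, with horizon $T$, on a finite list of points $\calP_T$. For a parameter $\lambda\ge1$, set
\begin{equation}\label{eq:eps}
\beta=\frac1{2\alpha+k},\qquad \varepsilon_T=\Big(\frac{\lambda\log T}{k^\alpha T}\Big)^{\beta}.
\end{equation}
\begin{itemize}
\item In algorithm $\UNIF(\lambda)$, the list $\calP_T$ consists of $\lceil\lambda\varepsilon_T^{-k}\rceil$ independent uniform points of $[0,1]^d$.
\item In algorithm $\CAB$ of \cite{TG}, one has $\lambda=k^3e^k\log d$ and $M=\lceil1/\varepsilon_T\rceil$. Before play starts, $m=\lceil2ke^k\log d\rceil$ independent uniform maps $h:[d]\to[k]$ are drawn; these are the partitions of \cite{TG}. The list $\calP_T$ consists of the points $(u_{h(1)},\dots,u_{h(d)})$, where $h$ is one of these maps and $\mathbf u\in\{1/M,2/M,\dots,1\}^k$.
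\end{itemize}

\medskip
\noindent\textbf{Main results.} The bound in \cite[Theorem 1]{TG} is $O(\Phi(n))$, where
\[
\Phi(n)=n^{\frac{\alpha+k}{2\alpha+k}}(\log n)^{\frac{\alpha}{2\alpha+k}}\,k^{\frac{\alpha(k+6)}{2(2\alpha+k)}}(\log d)^{\frac{\alpha}{2\alpha+k}}.
\]
We state it with the probability and the range of $n$ made explicit. Smaller $n$ are covered by Remark \ref{rem:small}.

\begin{theorem}\label{thm:main}
In both models, $R(n)\le C\Phi(n)$ holds with probability at least $1-d^{-k}$
\begin{enumerate}
\item[(i)] for $\UNIF(k\log d)$, at any given $n$ with $\Phi(n)\le n$;
\item[(ii)] for $\CAB$, simultaneously for all tuples $I$, all rewards, and all $n$ with $n/\log n\ge k^{k+\alpha+3}e^k\log d$.
\end{enumerate}
\end{theorem}

Part (i) is a special case of a statement in which $d$ does not appear. Define
\begin{equation}\label{eq:B}
B_\lambda(n):=n^{\frac{\alpha+k}{2\alpha+k}}\big(\lambda k^{k/2}\log n\big)^{\frac{\alpha}{2\alpha+k}}
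=n\big(\sqrt k\,\varepsilon_n\big)^\alpha=\sqrt{\lambda\varepsilon_n^{-k}\,n\log n}.
\end{equation}
Both equalities follow from \eqref{eq:eps}. Note that $\Phi=B_{k^3\log d}$.

\begin{theorem}\label{thm:tail}
Let $\lambda\ge1$ and $B_\lambda(n)\le n$. In both models, $\UNIF(\lambda)$ satisfies
\[
\Prob\big(R(n)>CzB_\lambda(n)\big)\le2e^{-\lambda z}\quad\text{for all }z\ge1,\qquad\text{and}\qquad\E R(n)\le2CB_\lambda(n).
\]
In particular, the expected regret of $\UNIF(1)$ is bounded independently of $d$.
\end{theorem}

\section{Analysis for uniformly sampled strategies}\label{sec:unif}

Fix $n$ and list the phases begun by round $n$ in reverse order, $T_1>T_2>\cdots$, so that $T_j\le2^{1-j}n$. The following lemma is Kleinberg's splitting of the regret. We allow the $j$th last phase an extra factor $j$ in its discretization error. This costs little, because that phase is short, and it will make the failure probabilities summable.

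\begin{lemma}\label{lem:main}
Let $\lambda,z\ge1$ and $B_\lambda(n)\le n$. Suppose that each $\calP_{T_j}$ has at most $9\lambda\varepsilon_n^{-k}$ points, and that one of them, $\mathbf y^j$, satisfies $\|\mathbf y^j_I-\mathbf x^*_I\|_\infty\le zj\varepsilon_{T_j}$. Then $R(n)\le CzB_\lambda(n)$.
\end{lemma}

\begin{proof}
Write $B=B_\lambda(n)$. By \eqref{eq:B}, the condition $B\le n$ gives $\rho:=\sqrt k\,\varepsilon_n\le1$. It also gives $n\ge k^{k/2}$, and hence $k\le2\log n$. Split $R(n)=R_1+R_2$, where in phase $T_j$ the term $R_1$ compares $\mathbf x^*$ with $\mathbf y^j$, and $R_2$ compares $\mathbf y^j$ with the player.

Since $\varepsilon_{T_j}\le(n/T_j)^\beta\varepsilon_n$, we may apply \eqref{eq:holder} with $a=zj(n/T_j)^\beta$, either to $\bar g$ or to each $g_t$. Using $n\rho^\alpha=B$ and $1-\beta\ge2\alpha/3$, we get
\[
R_1\le\Lambda zB\sum_jj\,(T_j/n)^{1-\beta}\le\Lambda zB\sum_{j\ge1}j\,2^{-2\alpha(j-1)/3}.
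\]
The last series converges and depends only on $\alpha$. By \eqref{eq:mab} and \eqref{eq:B},
\[
R_2\le\sum_jc\sqrt{9\lambda\varepsilon_n^{-k}\,T_j\cdot3\log n}=\sqrt{27}\,cB\sum_j\sqrt{T_j/n}\le18cB.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail} and Theorem \ref{thm:main}(i)]
For $T\le n$ we have $|\calP_T|\le\lceil\lambda\varepsilon_n^{-k}\rceil\le2\lambda\varepsilon_n^{-k}$, because $\varepsilon_n\le1$. In both models $\mathbf x^*$ does not depend on the sample. A uniform point $\mathbf y$ satisfies $\|\mathbf y_I-\mathbf x^*_I\|_\infty\le s$ with probability at least $\min(s,1)^k$. So $N$ independent points all fail to do so with probability at most $e^{-Ns^k}$. Take $s=zj\varepsilon_{T_j}$ in phase $T_j$. The hypothesis of Lemma \ref{lem:main} then fails with probability at most
\[
\sum_{j\ge1}e^{-\lambda(zj)^k}\le\sum_{j\ge1}e^{-\lambda zj}\le2e^{-\lambda z}.
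\]
This is the tail bound. The bound on $\E R(n)$ follows since $1+\int_1^\infty2e^{-\lambda z}\,dz\le2$.

For Theorem \ref{thm:main}(i), take $\lambda=k\log d$ and $z=2$. Then $B_\lambda\le\Phi$ and $2e^{-2\lambda}\le e^{-\lambda}\le d^{-k}$.
\end{proof}

\section{Analysis for the strategy sets of $\CAB$}\label{sec:cab}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Here $\lambda=k^3e^k\log d$, so $B_\lambda=e^{k\alpha\beta}\Phi\le e\Phi$. The condition on $n$ says that $\varepsilon_n\le1/k$. Hence $B_\lambda(n)\le n$, and for $T\le n$,
\[
|\calP_T|\le m(1+1/\varepsilon_n)^k\le3\lambda\varepsilon_n^{-k}(1+1/k)^k\le9\lambda\varepsilon_n^{-k}.
\]
A uniform map $h$ is injective on $I$ with probability $k!/k^k\ge e^{-k}$. So none of the $m$ maps is injective on $I$ with probability at most $\exp(-me^{-k})\le d^{-2k}$. As there are at most $d^k$ tuples, with probability at least $1-d^{-k}$ every tuple has an injective map. For such a map the values $u_{h(i)}$, $i\in I$, can be chosen separately, each within $1/M\le\varepsilon_T$ of $x_i^*$. Lemma \ref{lem:main} now applies with $z=1$.
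\end{proof}

\begin{remark}\label{rem:small}
By \eqref{eq:holder} with $\rho=1$, every algorithm has $R(n)\le\Lambda\sqrt k\,n$. For the finitely many $n$ excluded in either part of Theorem \ref{thm:main}, we have $n\le e\sqrt k\,\Phi(n)$, and so $R(n)\le e\Lambda k\,\Phi(n)$. Thus the theorem holds for all $n\ge1$ if the constant may depend on $k$.

If it may not, then for $\alpha<1$ every algorithm needs some lower limit on $n$. Take $d=k$ and the two noiseless rewards $\pm k^{-1/2}\sum_iu_i$, which lie in $\calC(\alpha,1,1,k)$. Their first round regrets add up to $\sqrt k$, whereas $\Phi(1)=O(k^{\alpha/2})$.
\end{remark}

\section{Concluding Remarks}\label{sec:conc}

When the active coordinates are fixed, the strategy set needs no combinatorial structure: a uniform sample projects to a uniform sample on every set of coordinates.

\medskip
\noindent\textbf{Improved regret bounds.} The rule of Appendix \ref{sec:app} has regret at most $c\sqrt{kNT}$. In the adversarial model the same is true of INF \cite{AB}, whose regret is $O(\sqrt{NT})$ for rewards in $[0,1]$. These routines give two refinements, neither of which is needed above.

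First, replace $\log T$ by $k$ in \eqref{eq:eps} and take $\lambda=1$. The proof of Theorem \ref{thm:tail} goes through with $k$ in place of $\log n$ and gives
\[
\E R(n)\le Cn^{\frac{\alpha+k}{2\alpha+k}}k^{\frac{\alpha(k+2)}{2(2\alpha+k)}}\qquad\text{for }n\ge k^{k/2+1}.
\]
The use of INF to remove $\log n$ was pointed out in \cite{TG}, where the same improvement was anticipated for unbounded rewards.

Second, the exceptional event in Theorem \ref{thm:main}(i) can be made independent of $n$, $I$ and the rewards, as it is in part (ii). Take $\lambda=k^2\log d$ in \eqref{eq:eps} and draw $N_T=\lceil6k\varepsilon_T^{-k}\log d\log T\rceil$ uniform points in phase $T$. Cover $[0,1]^k$ by $\lceil1/\varepsilon_T\rceil^k\le2^kT$ subcubes of side $\min(\varepsilon_T,1)$. The probability that, in some phase, the projection to some tuple misses some subcube is at most
\[
\sum_{T=1,2,4,\dots}d^k2^kT\,e^{-4k\log d-2\log T}\le d^{-k}.
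\]
Outside this event, both estimates in the proof of Lemma \ref{lem:main} hold with $z=1$ whenever $\Phi(n)\le n$. For the second one, use $kN_T\le7\lambda\varepsilon_n^{-k}\log n$.

\medskip
\noindent\textbf{Future work.} We have not treated the extension in \cite{TG} to tuples that change over time. It would also be interesting to know how the regret of the best deterministic algorithm depends on $d$ in the stochastic model.

\appendix
\section{A finite armed routine for the stochastic model}\label{sec:app}

Let $b=\sqrt{T/N}$. An arm that has been played $n_i$ times with total reward $S_i$ has index $(S_i+b)/n_i$, read as $+\infty$ if $n_i=0$. The rule always plays an arm of largest index. Bonuses proportional to $1/n_i$ appear in \cite{CoK,SZZ}, and tracking the lowest index of the best arm is an idea from the analysis of MOSS \cite{AB}.

\begin{lemma}\label{lem:index}
Suppose that the rewards satisfy \eqref{eq:mgf} and that the means of the $N$ arms differ by at most $D$. Then the expected regret of this rule after $T'\le T$ rounds is at most $(1+D+\zeta+\zeta^2+2s_0^{-2})\sqrt{NT}$.
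\end{lemma}

By \eqref{eq:holder} we may take $D=\Lambda\sqrt k$, so the lemma gives \eqref{eq:mab}.

\begin{proof}
Let $Y_t$ be the reward in round $t$, and let $\xi_t$ be $Y_t$ minus the mean of the arm played. Given the past, $\xi_t$ obeys the bound in \eqref{eq:mgf}. Letting $s\to0$ shows that $\E\xi_t^2\le\zeta^2$.

Fix a best arm, with mean $\mu^*$. Let $\nu_t$ count its plays up to round $t$, and let $W_t$ be the sum of $-\xi_\tau$ over those plays. Its index after round $t$ is $\mu^*-(W_t-b)/\nu_t$. Let $U\ge0$ be the least number such that this index is at least $\mu^*-U$ for all $t\le T'$.

When arm $i$ is chosen for the last time, its index is at least $\mu^*-U$. Its $n_i$ earlier plays therefore have total reward $S_i\ge n_i(\mu^*-U)-b$, which is also true if $n_i=0$. There are at most $\min(N,T)\le\sqrt{NT}$ last plays, and each has $\mu^*-Y_t\le D+|\xi_t|$. Summing over the arms and using the Cauchy--Schwarz inequality,
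\begin{equation}\label{eq:path}
\sum_{t\le T'}(\mu^*-Y_t)\le TU+Nb+D\sqrt{NT}+\Big(N\sum_{t\le T'}\xi_t^2\Big)^{1/2}.
\end{equation}

To bound $\E U$, fix $x>0$ and put $s=\min(s_0,x/\zeta^2)$. The process $Z_t=\exp(sW_t-s^2\zeta^2\nu_t/2)$ is a nonnegative supermartingale with $Z_0=1$. If $U>x$, then $W_t>b+x\nu_t$ for some $t$ with $\nu_t\ge1$, and hence $Z_t>e^{s(b+x/2)}$. Ville's inequality, $\Prob(\sup_tZ_t\ge y)\le1/y$, gives
\[
\Prob(U>x)\le e^{-s(b+x/2)}\le e^{-bx/\zeta^2}+e^{-s_0(b+x/2)}.
\]
Integrating over $x$ yields $\E U\le\zeta^2/b+2s_0^{-1}e^{-s_0b}\le(\zeta^2+2s_0^{-2})/b$.

Finally take expectations in \eqref{eq:path}. We have $T/b=Nb=\sqrt{NT}$, and by Jensen's inequality the last term contributes at most $\zeta\sqrt{NT}$.
\end{proof}

\end{document}
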